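# Inverting random line graphs from few adjacencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whitney's theorem says that a graph can be read off from its line graph. We determine how little of the line graph is needed. For a graph with $m$ edges, keep each adjacency of the line graph with probability $p\le m^{-c}$, and add on average at most $\mu$ scattered false adjacencies per edge. We give a polynomial-time algorithm that finds every vertex of degree at least $(1+\sqrt{1+\mu}+\varepsilon)/p$. It works for every simple graph, whatever its structure and its other degrees. Without false adjacencies the constant is $2$. For each such vertex the algorithm returns essentially the 2-core of the adjacencies observed among its edges, and in general no estimator can reliably return more. With unlimited computation the constant becomes $1$. The constant $1$ is optimal among all estimators. The constant $1+\sqrt{1+\mu}$ cannot be improved by polynomials of degree $m^{\delta}$, even when the graph is known to be complete. We deduce the threshold for exact inversion in terms of the degree sequence.

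## 1 Introduction

In many network data sets the unit of observation is an interaction, such as a call, a payment or a synapse. The line graph puts these units first. Its vertices are the edges of the original *root* graph, and two of them are adjacent when they share an endpoint. Lubberts, Athreya, Park and Priebe [17] developed a spectral theory of random line graphs and used it to assign latent positions to edges. They assume that the root is observed, and note that little is lost by doing so. By Whitney's theorem [20], a connected line graph other than the triangle has only one root, and that root can be found in linear time [16].

This equivalence assumes that every adjacency is known. Suppose instead that the records are anonymous, and that we have only a list of pairs judged to share a participant. Most true pairs are missing from the list, and some listed pairs are wrong. This is a latent position model for edges: the position of an edge is the indicator vector of its endpoints, and two edges are linked with a probability determined by their inner product. Estimating these positions is the same as inverting the line graph. The signal lies in the high-rank part of the spectrum, which the projection of [17] is designed to discard.

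We show that a bounded number of observed adjacencies per edge suffices, for every root, and we find the optimal constants.

Earlier work on imperfect line graphs looks for the nearest exact line graph [13, 15]. In our setting that is of no help, since the observation is much closer to the empty graph than to the truth. The problem can also be read as overlapping community detection, with one community for each vertex of the root. Arora, Ge, Sachdeva and Schoenebeck [4] allow worst-case overlaps, but need communities that are internally far denser than ours. Hopkins and Steurer [14] treat random mixed memberships, and Göbel, Ruff and Schiller [11] treat cliques in random intersection graphs.

The closest results concern *disjoint, random* communities of equal expected size. For these, Chin, Mossel, Sohn and Wein [8] recover a positive fraction of the labels above the Kesten–Stigum bound. They prove a matching low-degree lower bound when the number of communities is polynomially smaller than the square root of the number of nodes, and they place the statistical threshold between internal degrees $1$ and $14$. Carpentier, Giraud and Verzelen [7] treat more communities, up to logarithmic factors. The line graph of a dense root lies exactly at the square-root scale.

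Arbitrary roots raise three difficulties. There is no randomness in the memberships to average over. Every edge has two endpoints, so a walk leaves its current community at a constant rate even without noise. Most seriously, vertices of large degree create short paths everywhere, and these hide the vertices of smaller degree. We cannot simply remove the large vertices first, because only part of each can be identified. The main step of our proof shows that the unidentified part of a large vertex spreads paths no faster than a vertex of degree $2/p$.

### 1.1 Structure and overview

Section 2 states the main theorem (Theorem 2.1) and describes the algorithm. Section 3 shows that the recovered fraction and the statistical threshold are optimal (Theorem 3.1), and gives the matching bound for low-degree polynomials (Theorem 3.2). Section 4 draws consequences for edge latent positions, including the threshold for exact inversion. All proofs are in the supplement.

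### 1.2 Notation

Let $G$ be a simple graph whose edges are numbered by $[m]=\{1,\dots,m\}$. We call the elements of $[m]$ *points*, and we call the edges of a graph on $[m]$ *links*. The *star* $S_v\subseteq[m]$ is the set of edges at the vertex $v$, and $d_v=|S_v|$. Two points are adjacent in the line graph $L(G)$ when they lie in a common star. Two stars share at most one point.

**Definition 1.1.** Fix $c_0,C_0>0$ and $\mu\ge0$. A *noisy line graph* of $G$ is a random graph $H$ on $[m]$ with independent links. The probability $P_{ef}$ of the link $ef$ is $p$ if $e,f$ are adjacent in $L(G)$, and is $q_{ef}$ otherwise, where
$$p\le m^{-c_0},\qquad q_{ef}\le C_0p^2,\qquad \sum_f q_{ef}\le\mu\quad\text{for all }e .$$

The $q_{ef}$ are unknown and may depend on $G$. The uniform choice $q_{ef}=\mu/m$ satisfies these bounds with $C_0\ge2\mu$ whenever $G$ has average degree at least $1/p$.

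We write $\lambda_v=pd_v$ and $H_v=H[S_v]$. The *2-core* $K_v$ is the largest subset of $S_v$ that induces minimum degree at least two in $H_v$. Let $y$ be the largest solution of $y=\lambda(1-\mathrm e^{-y})$, and put
$$\kappa(\lambda)=1-(1+y)\mathrm e^{-y}.$$
This is the limiting fraction of vertices in the 2-core of an Erdős–Rényi graph of mean degree $\lambda$. It is continuous, vanishes for $\lambda\le1$, and increases to $1$. Asymptotic statements refer to $m\to\infty$ with the constants fixed.

## 2 Inverting the line graph of an arbitrary root

### 2.1 Recovery of the stars

An estimator sees only $H$ and $p$, and returns an unordered family of sets of points. Put
$$\lambda_*=1+\sqrt{1+\mu}.$$

**Theorem 2.1.** *For each $\varepsilon\in(0,1)$ there is a randomized polynomial-time algorithm with the following property. Let $G$ be any simple graph and let $H$ be a noisy line graph of $G$. With probability $1-O(1/m)$, the output can be indexed as $\{\hat S_v:v\in\hat V\}$ by a set $\hat V$ of vertices of $G$, so that:*

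1. *$|\hat S_v\setminus K_v|\le m^{-c_0/4}|\hat S_v|$ for every $v\in\hat V$;*
2. *every $v$ with $\lambda_v\ge\lambda_*+\varepsilon$ belongs to $\hat V$ and satisfies $|\hat S_v|\ge(1-\varepsilon)\kappa(\lambda_v)d_v$.*

*An algorithm running in time $\exp(o(1/p))$ achieves the same with $1$ in place of $\lambda_*$.*

**Remark 1.** The value of $\lambda_*$ comes from the spectrum of $L(K_n)$, which consists of $2n-4$, $n-4$ and $-2$ [17, Corollary 1]. For a complete root with $p=\lambda/n$ and uniform noise, the two largest distinct eigenvalues of $P$ are asymptotically $2\lambda+\mu$ and $\lambda$. The Kesten–Stigum equation $\lambda^2=2\lambda+\mu$ has positive root $\lambda_*$. The theorem says that this threshold holds vertex by vertex in every graph. $\square$

### 2.2 The algorithm

We find 2-cores through the following robust substitute.

**Definition 2.2.** A set $W$ is *$\eta$-tight* in a graph $F$ if every $J\subseteq W$ meets at least $(1+\eta)|J|$ links of $F[W]$. We write $T_\eta(F)$ for the largest $\eta$-tight set. For a fixed $\eta$, we write $T(F)$ for the union of those components of $F[T_\eta(F)]$ that have at least $\log m$ points.

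The set $T_\eta(F)$ exists by Lemma S.1, and a minimum cut computes it [12]. Put
$$h=\log m,\qquad \omega=\exp\sqrt h,\qquad N=1/p .$$
Thus $\omega$ exceeds every power of $h$, while $\omega=m^{o(1)}$. Stars with $\lambda_v>h^2$ are recovered exactly in a preliminary step, described in the proof. Assume for now that there are none. The algorithm uses small constants $\delta,\eta$ and a large constant $t$.

*Testing.* Set aside each link as a *test link* with probability $1/h$. Let $H$ and $p$ now refer to the remaining links. Let $p''$ be the conditional probability that an adjacent pair outside $H$ is a test link. A set $W$ *passes* if it contains at least $(1-2\omega^{-2})p''\binom{|W|}2$ test links. To *process* a set $U$, compute $W=T(H[U])$, and accept $W$ if it passes and $N/h\le|W|\le2h^2N$.

*Rounds.* A round has a radius $\ell$ and a set of *marked* links. Two points are *close* if $H$ contains a path between them with at most $\ell$ links, of which at most $\sqrt h$ are marked. For every $t$-tuple of points, the round processes the set of points close to all $t$ of them.

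*Schedule.* Let $x_j=(\lambda_*+\varepsilon/2)(1+\delta)^j$, and let $j$ decrease from the largest index with $x_j\le h^2$ to $0$. Round $j$ marks the links inside previously accepted sets of size at least $s_j$, and has radius $\ell_j$, where
$$s_j=x_{j+2}\,\kappa(x_{j+2})N,\qquad \ell_j=\Big\lceil(1+\delta)\frac{\log N}{\log x_j}\Big\rceil .$$

*Output.* Call two accepted sets equivalent if their union passes. Return a largest set from each class.

The slower algorithm replaces the rounds by a search. For every set $Y$ of at most $N/\omega^6$ points, it processes the set of points within distance $h^{2/3}$ of $Y$.

Intersecting neighborhoods before extracting a dense subgraph is an idea of Bhaskara et al. [5]. Abbe and Sandon [1] compare deep neighborhoods in blockmodels, and Ailon, Chen and Xu [2] peel disjoint clusters in order of size.

## 3 Limits of inversion

The constants in Theorem 2.1 are already optimal for Erdős–Rényi roots. In this section $G$ is uniformly distributed among simple graphs on $[n]$ with $m$ numbered edges. We put
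$$d=2m/n,\qquad p=\lambda/d,\qquad q_{ef}=q=\mu/m,$$
with $\lambda>0$ and $\mu\ge0$ fixed.

**Theorem 3.1.** *Suppose $n^c\le d=o(n)$ for some $c>0$, and let $\kappa'>\kappa(\lambda)$. There is a constant $C$ such that the following holds for every $\varepsilon>0$ and every estimator. The probability that its output can be indexed as $\{\hat S_v:v\in[n]\}$ with*
$$|\hat S_v|\ge\kappa'd\quad\text{and}\quad|\hat S_v\setminus S_v|\le\varepsilon d\qquad\text{for all }v$$
*is at most $C\varepsilon+o(1)$.*

In particular, no positive fraction of each star can be reliably recovered when $\lambda\le1$. The reason is that a tree hanging from an edge $\{u,v\}$ could equally well belong to $u$ or to $v$.

For the computational threshold we use the low-degree framework [14, 18]. Let $X$ indicate that points $1$ and $2$ are adjacent in $L(G)$. Define
$$\mathrm{Corr}_D=\sup_{\Psi}\frac{\mathbb E[\Psi X]}{\sqrt{\mathbb E[\Psi^2]\,\mathbb E[X^2]}},$$
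where $\Psi$ ranges over polynomials of degree at most $D$ in the link indicators of $H$.

**Theorem 3.2.** *Suppose $m=n^{2-o(1)}$ and $\lambda<\lambda_*$. There is $\delta>0$ such that $\mathrm{Corr}_D^2=O(1/d)$ for all $D\le n^\delta$. This includes the case $G=K_n$, in which only the numbering of the edges is unknown.*

The single link between points $1$ and $2$ already gives squared correlation of order $1/d$. By contrast, whenever Theorem 2.1 applies, the indicator that the two points lie in a common output set has correlation bounded away from zero. Thus for $1<\lambda<\lambda_*$ inversion is possible, but low-degree polynomials fail at it. Such a bound is standard evidence of hardness. It is not a proof against all efficient algorithms.

## 4 Consequences for edge latent positions

The latent position of a point is the pair of stars containing it. Let $\hat G$ have a vertex for each output set, and an edge for each point that lies in exactly two output sets.

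**Corollary 1.** *Suppose $\lambda_v\ge\lambda_*+\varepsilon$ for all $v$. Let $G^\circ$ keep each edge $\{u,v\}$ of $G$ independently with probability $\kappa(\lambda_u)\kappa(\lambda_v)$. There is a coupling under which, with probability $1-o(1)$, the graphs $\hat G$ and $G^\circ$ disagree on at most $3\varepsilon m$ points.*

So the recovered graph is close to an independent sample of the root, with one rescaling factor per vertex. If the root is a stochastic blockmodel, these factors are asymptotically constant on blocks, and the sample is again a blockmodel on the same partition.

For exact inversion, let $G$ have a vertex of degree at least two, and define $p_c(G)$ by
$$\sum_{v:\,d_v\ge2}d_v\,\mathrm e^{-p_cd_v}=1 .$$

**Corollary 2.** *Suppose $p_c(G)\le m^{-c_0}$. If $p\ge(1+\varepsilon)p_c(G)$, a polynomial-time algorithm recovers $G$ and the endpoints of every point, up to the names of the vertices, with probability $1-o(1)$. If $p\le(1-\varepsilon)p_c(G)$, the law of $H$ is within total variation distance $o(1)$ of a mixture of noisy line graphs of roots obtained from $G$ by detaching one end of one edge.*

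Above $p_c(G)$, every procedure that needs the exact line graph, including the estimators of [17], can therefore be run on the noisy one.

## 5 Discussion

In the worst case over roots, a vertex becomes identifiable at $\lambda_v=1$ and efficiently identifiable at $\lambda_v=1+\sqrt{1+\mu}$, with the second threshold sharp in the low-degree sense. Above it, polynomial time already achieves the optimal fraction $\kappa(\lambda_v)$. Particular roots, such as forests of stars, can be easier.

Several questions remain. The exponent in our running time depends on $\varepsilon$, $\mu$ and $c_0$, and a nearly linear algorithm would be valuable. Our union bounds need $p\le m^{-c_0}$, and we do not know whether $p\to0$ is enough for a local version. Finally, edge covariates carry information about endpoints, and it would be interesting to know how far they lower $\lambda_*$.

## References

1. E. Abbe and C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609.
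2. N. Ailon, Y. Chen and H. Xu. Breaking the small cluster barrier of graph clustering. *ICML*, 2013.
3. M. Aizenman and C. M. Newman. Tree graph inequalities and critical behavior in percolation models. *J. Stat. Phys.* 36, 1984.
4. S. Arora, R. Ge, S. Sachdeva and G. Schoenebeck. Finding overlapping communities in social networks: toward a rigorous approach. arXiv:1112.1831.
5. A. Bhaskara, M. Charikar, E. Chlamtac, U. Feige and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. *STOC*, 2010.
6. D. Brydges, J. Fröhlich and T. Spencer. The random walk representation of classical spin systems and correlation inequalities. *Comm. Math. Phys.* 83, 1982.
7. A. Carpentier, C. Giraud and N. Verzelen. Phase transition for stochastic block model with more than $\sqrt n$ communities. arXiv:2509.15822.
8. B. Chin, E. Mossel, Y. Sohn and A. S. Wein. Stochastic block models with many communities and the Kesten–Stigum bound. *COLT*, 2025. arXiv:2503.03047.
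9. J. Ding, E. Lubetzky and Y. Peres. Anatomy of the giant component: the strictly supercritical regime. *European J. Combin.* 35, 2014.
10. D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.
11. A. Göbel, J. Ruff and L. Schiller. Robust algorithms for finding cliques in random intersection graphs via sum-of-squares. arXiv:2511.20376.
12. A. V. Goldberg. Finding a maximum density subgraph. Technical report, UC Berkeley, 1984.
13. B. V. Halldórsson, D. Blokh and R. Sharan. Estimating population size via line graph reconstruction. *Algorithms Mol. Biol.* 8, 2013.
14. S. B. Hopkins and D. Steurer. Bayesian estimation from few samples: community detection and related problems. arXiv:1710.00264.
15. S. Kandanaarachchi, P. Kilby and C. S. Ong. A pseudo-inverse of a line graph. arXiv:2508.09412.
16. P. G. H. Lehot. An optimal algorithm to detect a line graph and output its root graph. *J. ACM* 21, 1974.
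17. Z. Lubberts, A. Athreya, Y. Park and C. E. Priebe. Random line graphs and edge-attributed network inference. arXiv:2103.14726.
18. T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50, 2022.
19. Y. Sohn and A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. *STOC*, 2025.
20. H. Whitney. Congruent graphs and the connectivity of graphs. *Amer. J. Math.* 54, 1932.

---

# Supplement: proofs

We use two known facts. The first follows from the description of the 2-core in [9], in which the paths between branch vertices have independent geometric lengths. The second is a case of Freedman's inequality [10].

**Result 1.** *Fix $\lambda>1$ and let $K$ be the 2-core of the random graph $G(d,\lambda/d)$. Then $|K|/d\to\kappa(\lambda)$ in probability. For every $\beta>0$ there is $k$ such that, with probability $1-o(1)$, at most $\beta d$ vertices of $K$ lie on isolated cycles of $K$ or on paths of more than $k$ consecutive vertices of degree two in $K$.*

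**Result 2.** *Let $Z$ be a function of independent Bernoulli variables whose means sum to $\sigma$. If changing one variable changes $Z$ by at most $1$, then $\mathbb P[|Z-\mathbb EZ|\ge x]\le2\exp(-x^2/(2\sigma+x))$.*

**Lemma S.1.** *Let $\Phi(\eta)$ be the maximum over $W$ of the number of links of $F[W]$ minus $(1+\eta)|W|$.*

*(a) The set $T_\eta(F)$ exists and is the largest maximizer. It lies in the 2-core, and it grows when links are added or $\eta$ is decreased. Moreover,*
$$\eta|T_{2\eta}(F)|\le\Phi(\eta)-\Phi(2\eta)\le\eta|T_\eta(F)|.\tag{1}$$

*(b) If $W$ is $2\eta$-tight in $F$, and $F'$ contains all but $k$ links of $F[W]$, then $|W\setminus T_\eta(F')|\le k/\eta$.*

*Proof.* A maximizer $W$ is tight, since removing a subset cannot improve it. If $W'$ is tight, adding $W'\setminus W$ to $W$ does not decrease the objective. So a largest maximizer contains every tight set. Tight sets have minimum degree at least two, and monotonicity is immediate. Evaluating each objective at the other's maximizer gives (1).

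For (b), the set $J=W\setminus T_\eta(F')$ meets at least $(1+2\eta)|J|$ links of $F[W]$. At most $(1+\eta)|J|$ of them lie in $F'$, since otherwise adding $J$ would improve $T_\eta(F')$. $\square$

## Lemmas for Theorem 2.1

Put $\vartheta=\max\{p,\max_{e,f}q_{ef}/p\}$. This quantity does not increase when all links are thinned at a common rate. In Lemmas S.2–S.6 we assume only that
$$m^{c_0}\le N\le2m,\qquad \vartheta\le m^{-c_0/2},\qquad\sum_fq_{ef}\le\mu,\qquad\lambda_v\le h^2\ \text{ for all }v.$$
"With high probability" means with probability $1-O(m^{-2})$. We ignore isolated vertices, so there are at most $2m$ stars.

The rows of $P$ sum to at most $3h^2$. Hence $H$ has maximum degree at most $h^3$ with high probability. Since there are at most $4^w$ plane trees on $w$ vertices, the expected number of trees in $H$ on $w$ points is at most $m(12h^2)^w$.

Because $G$ is simple, a point outside $S_u$ is adjacent to at most two points of $S_u$. This gives the *entry bound*
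$$\sum_{f\in S_u}P_{ef}\le2p+d_up\vartheta\le2h^2\vartheta\qquad\text{for }e\notin S_u.\tag{2}$$

We write $T_v=T(H_v)$.

**Lemma S.2 (one star).** *Given $\varepsilon\in(0,1)$ and $\varepsilon'\in(0,0.01]$, there is a rational $\eta\in(0,1/4)$ such that, with high probability, every $v$ with $\lambda_v\ge1+\varepsilon/2$ satisfies the following.*

*(a) $|T_{\eta/2}(H_v)|\le(1+\varepsilon')\kappa(\lambda_v)d_v$. Also $|T(H_v-X)|\ge(1-\varepsilon')\kappa(\lambda_v)d_v$ for every set $X$ of at most $h^2$ points.*

*(b) Each point of $T_v$ has at least $\omega^7$ points of $T_v$ within distance $h^{2/3}$.*

*(c) Any two points of $T_v$ are joined in $H_v$ by a path of length at most $(1+o(1))\log N/\log\lambda_v$.*

*Proof. Sizes.* First let $\lambda_v=\lambda$ be fixed, and write $d=d_v$ and $K=K_v$. By maximality, the set $J=K\setminus T_{4\eta}(H_v)$ meets at most $(1+4\eta)|J|$ links of $K$. Counting degrees gives
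$$\sum_{e\in J}(\deg_Ke-2)+\#\{\text{links from }J\text{ to }K\setminus J\}\le8\eta d .$$
So $J$ has at most $8\eta d$ points of degree at least three. Its other points, apart from isolated cycles, form at most $12\eta d$ paths. Result 1 now gives $|J|\le(8+12k)\eta d+\beta d$ with probability $1-o(1)$. This is an arbitrarily small multiple of $d$ if we choose $\beta$ and then $\eta$ small.

By (1),
$$|T_{4\eta}|\le\frac{\Phi(2\eta)-\Phi(4\eta)}{2\eta}\le|T_{2\eta}|\le|T_{\eta/2}|\le\frac{\Phi(\eta/4)-\Phi(\eta/2)}{\eta/4}\le|K| .$$
By Result 2, the two quotients are within $d^{2/3}$ of their means except with probability $\exp(-\Omega(d^{1/3}))$. With this exception, $|T_{2\eta}|$ and $|T_{\eta/2}|$ are therefore as close to $\kappa(\lambda)d$, in relative terms, as we wish.

These sets are monotone in the graph, and $\kappa$ is continuous with limit $1$. Comparison with finitely many fixed values of $\lambda$ thus gives one $\eta$ for which both sizes lie in $(1\pm\varepsilon'/2)\kappa(\lambda_v)d_v$ for all the $v$ in question.

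*Sparsity.* For $s\le N/\omega$, the probability that some $s$ points of $S_v$ span at least $(1+\eta/2)s$ links is at most
$$\big(\mathrm e^2\lambda_v(\mathrm e sp)^{\eta/2}\big)^s.$$
With high probability this happens for no $v$ and no $s\in[\log h,N/\omega]$. In particular, the components of a tight set that have fewer than $h$ points contain fewer than $h$ points in total. Deleting $X$ removes at most $h^5$ links, so Lemma S.1(b) completes the proof of (a).

*Distances.* Let $b_r$ be the size of a ball of radius $r$ in $H_v[T_v]$. For $r\ge\log h$ we have $b_r\ge\log h$. Tightness and sparsity then give $(1+\eta)b_r\le(1+\eta/2)b_{r+1}$, unless $b_{r+1}>N/\omega$. This proves (b). It also shows that around each point of $T_v$, some sphere in $H_v$ of radius $O(\log h)$ has at least $h^3$ points.

Run a breadth-first search in $H_v$ from a fixed point. Suppose the current sphere has between $h^3$ and $h\sqrt N$ points, and $o(d_v)$ points have been reached. By the Chernoff bound, the next sphere is $(1+o(1))\lambda_v$ times as large, except with probability $\exp(-\Omega(h^2))$. So a search from a point of $T_v$ reaches a sphere of size at least $h\sqrt N$ within $(\frac12+o(1))\log N/\log\lambda_v$ steps.

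A second search either meets the first or reaches such a sphere too. In the latter case the two spheres have at least $h^2N$ unexposed pairs between them, and one of these is a link except with probability $\exp(-h^2)$. A union bound over the starting points proves (c). $\square$

Call a set *light* if it has at most $N/\omega$ points in each star and at most $N/(\omega\vartheta)$ points in all. A *candidate* is a set of the form $T(H[U])$. A candidate $W$ is *pure of type $u$* if $W\setminus S_u$ is light.

**Lemma S.3 (purity).** *There is a constant $w_0$ such that, with high probability, every pure set $W$ of type $u$ has the following properties. Each component of $H[W\setminus S_u]$ has fewer than $w_0$ points, and*
$$|W\setminus S_u|\le Nm^{-c_0/3},\qquad|W\setminus T_{\eta/2}(H_u)|\le(2h^3/\eta)Nm^{-c_0/3}.$$

*Proof.* Let $C$ be such a component, with $w$ points. By tightness, $C$ meets more than $\eta w$ links of $H[C\cup S_u]$ besides those of a spanning tree of $C$.

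Fix $u$ and a tree on a light set $C$ disjoint from $S_u$. By lightness and (2), the expected number of these further links is at most $w\beta_w$, where
$$\beta_w=\min\{3/\omega,\,wp\}+2h^2\vartheta .$$
So a component of size $w$ exists with probability at most
$$2m^2(12h^2)^w(\mathrm e\beta_w/\eta)^{\eta w}.$$
This is at most $2m^{2-c_0\eta w/4}$ for $w\le h$, and at most $2m^2\omega^{-\eta w/2}$ for $w>h$. The sum over $w\ge w_0$ is $O(m^{-2})$ if $w_0$ is large.

The components of $W$ have at least $h$ points, so each $C$ has a link to $S_u$. It thus carries a tree of bounded size rooted in $S_u$, together with one further link. By (2), the expected number $E$ of such configurations is at most $N\vartheta h^{O(1)}$. Different components give link-disjoint configurations, and $k$ disjoint ones occur with probability at most $E^k/k!$. Taking $k=\lfloor Nm^{-c_0/3}/w_0\rfloor$ proves the first inequality. The second follows from Lemma S.1(b), on deleting the links that meet $W\setminus S_u$. $\square$

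Marking one star can mark links of another by mistake. The next lemma shows that a path meets few such mistakes.

**Lemma S.4 (wrong marks).** *With high probability, for every $v$, every path in $H_v$ of length at most $3h$ has at most $\sqrt h$ links that lie inside pure sets of types other than $v$.*

*Proof.* Consider a rooted tree in $H$ with $w=O(h)$ points, in depth-first order. Call a point a *repeat* if it lies in a star that contains an earlier point but does not contain its parent. By (2), the total probability weight of a step to a repeat is at most $4wh^2\vartheta$. The total weight of a non-tree link between points of the tree is at most $w^2p$.

Let $j=\lceil\log^2h\rceil$. The expected number of such trees with $j$ repeats or $j$ non-tree links is at most $\exp(O(h\log h))\,m^{-c_0j/3}$. So with high probability there are none.

Now let $\pi$ be a path as in the statement. Suppose one of its links lies in a pure set $W$ of type $u\ne v$. Some endpoint $e$ of this link is outside $S_u$, so it lies in a component $C$ of $H[W\setminus S_u]$. By tightness, either $H[C]$ contains a cycle, or $C$ has two links to $S_u$. Let $C^+$ be $H[C]$, together with two such links in the second case. It is connected and has at most $w_0+1$ points.

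Choose one $C^+$ for each offending link. Let $F$ be a rooted spanning tree of the union of $\pi$ and these graphs, chosen to contain $\pi$. It has $O(h)$ points. Call a point of $F$ *special* if it is

- an endpoint of a non-tree link between points of $F$, or
- the top point of a component of $F[S_u]$, for some $u$ such that $F[S_u]$ is disconnected.

For each such $u$, all the top points but the earliest are repeats. Each point lies in two stars, so there are at most $6j$ special points.

Every $C^+$ contains a special point. This is clear if it contains a non-tree link. Otherwise it contains a path of $F$ between two points of $S_u$, with nonempty interior outside $S_u$. Then $F[S_u]$ is disconnected. One end of this path has its parent on the path, and that end is special.

A shortest path in $C^+$ from $e$ to a special point uses only links of $F$. A ball of radius $w_0$ in the tree $F$ contains at most $2w_0+1$ points of $\pi$. Hence there are $O(w_0j)\le\sqrt h$ offending links. $\square$

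We now show that the unidentified parts of large stars do no harm.

**Lemma S.5 (close pairs).** *Let $2\le\lambda^+\le 8h^2$, $\Lambda=2\lambda^++\mu$ and $\ell\le3h$. Call $u$ large if $\lambda_u>\lambda^+$. With high probability, the following holds for every marking that includes all links inside $T_u$ for all large $u$.*

*(a) Each point is close to at most $m^{o(1)}\Lambda^\ell$ points.*

*(b) For all $u\ne v$, at most $m^{o(1)}\Lambda^\ell N\vartheta$ pairs in $S_u\times S_v$ are close.*

*Proof.* Extra marks only reduce closeness, so assume there are none. Let $\mathcal G$ be the event of Lemma S.2.

*Unmarked links in a large star.* Let $u$ be large. Fix a set $X\subseteq S_u$ of at most $h^2$ points, and a union $F_u$ of vertex-disjoint paths on $X$. Condition on the links inside $X$, with $F_u$ present, and on $H_u-X$. The event $\mathcal G$ can hold only if $T'=T(H_u-X)$ has at least $0.99\kappa(\lambda_u)d_u$ points. In that case the points of $X$ fail to have a link to $T'$ independently, each with probability at most
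$$\exp\big(-0.99\lambda_u\kappa(\lambda_u)\big)\le2/\lambda_u^2 .$$
To check this inequality, note that $\log(\lambda^2/2)/\lambda$ is below $0.46$ on $[2,2.5]$ and below $0.53$ everywhere, while $\kappa(2)>0.47$ and $\kappa(2.5)>0.65$.

If both ends of a link $ef$ have links to $T'$, then $T'\cup\{e,f\}$ is tight, and $ef$ is marked. Since $F_u$ contains a matching with at least half of its links, the conditional probability that $\mathcal G$ holds and all links of $F_u$ are unmarked is at most
$$(4/\lambda_u^2)^{|F_u|/2}=(2/\lambda_u)^{|F_u|},\tag{3}$$
where $|F_u|$ counts links.

Accordingly, let $\tilde P$ equal $p\cdot2/\lambda_u=2/d_u$ on pairs in a large star $S_u$, and equal $P$ elsewhere. Then $\tilde P\le P\le h^2\tilde P$, and the rows of $\tilde P$ sum to at most $\Lambda$.

*Weights of walks.* A walk from $S_u$ to $S_v$ either starts at a common point of the two stars, or enters $S_v$ at some step. By (2), the total $\tilde P$-weight of such walks of length $s\le\ell$ is at most
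$$\Lambda^s+d_u\,s\Lambda^{s-1}\cdot2h^2\vartheta\le m^{o(1)}\Lambda^sN\vartheta .\tag{4}$$

*Moments.* We argue as for the tree-graph inequalities of [3]. Let $Z$ count the close pairs in $S_u\times S_v$, and put $k=\lceil\log h\rceil$. Given a sequence of $k$ close pairs, assign to each in turn a *witness*. Take a path showing that the pair is close. If it avoids the points of all earlier witnesses, the witness is the whole path. Otherwise the witness consists of the segment up to its first such point and the segment from its last such point. The witness determines the pair, and different witnesses share no link.

Given the earlier witnesses, the possible witnesses of the second kind have total $\tilde P$-weight at most $k^2(\ell+1)^4\Lambda^\ell$. By (4), both kinds together have weight at most $m^{o(1)}\Lambda^\ell N\vartheta$.

In each witness, call a link *exceptional* if it is marked or touches an earlier witness. There are at most $\sqrt h+2$ exceptional links per witness. The other links of all $k$ witnesses are unmarked, and form vertex-disjoint paths. The witnesses involve at most $h^2$ points.

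Fix the witnesses and their exceptional links. Apply (3) in each large star; these applications involve disjoint sets of independent links. The probability of the configuration together with $\mathcal G$ is at most the product of $P$ over the exceptional links and $\tilde P$ over the others. Choosing the exceptional links and replacing $P$ by $\tilde P$ on them costs a factor $h^{O(\sqrt h)}=m^{o(1)}$ per witness. Therefore
$$\mathbb E[Z^k\mathbf 1_{\mathcal G}]\le\big(m^{o(1)}\Lambda^\ell N\vartheta\big)^k .$$
Markov's inequality, with an extra factor $m^{5/k}=m^{o(1)}$, and a union bound prove (b). The same argument for paths from a fixed point, with $\Lambda^s$ in place of (4), proves (a). $\square$

**Lemma S.6 (the test).** *Condition on $H$, with maximum degree at most $h^3$, and fix $W$ with $N/h\le|W|\le4h^2N$. Except with probability $\exp(-3N/\omega^5)$, the set $W$ passes if $\min_u|W\setminus S_u|\le2Nm^{-c_0/3}$, and fails if $\min_u|W\setminus S_u|>N/\omega$.*

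*Proof.* Put $w=|W|$ and $w_u=|W\cap S_u|$. Let $\rho$ be the fraction of pairs in $W$ that are adjacent in $L(G)$. In the first case $\rho\ge1-5hm^{-c_0/3}$.

At most $2w^{1/3}$ vertices have $w_u>w^{2/3}$, and at most $2w^{2/3}$ edges join two of them. Hence
$$\sum_uw_u^2=\sum_{\{u,v\}\in W}(w_u+w_v)\le w\max_uw_u+3w^{5/3}.$$
In the second case this gives $\rho\le1-1/(5h^2\omega)$.

Let $S=p''\binom w2$, so that $S\ge N/(4h^3)$. The number of test links in $W$ has mean $(\rho+O(\vartheta+h^3/w))S$. By the Chernoff bound it is within $S/\omega^2$ of its mean, except with probability $2\exp(-S/(3\omega^4))$. $\square$

## Proof of Theorem 2.1

We may assume $1/p\le m$, since otherwise the empty output suffices. The ratio $\log(ax+\mu)/\log x$ decreases in $x>1$ for each $a\ge2$, and $x_0^2>2x_0+\mu$. So we can choose $0<\delta\le\min\{c_0,1\}/4$ and $c'>0$ such that
$$(1+\delta)\frac{\log(2x_{j+3}+\mu)}{\log x_j}\le2-c'\qquad\text{for all }j\ge0.\tag{5}$$
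Take $\varepsilon'=\min\{0.01,\delta/4,\varepsilon/2\}$, and take $\eta$ from Lemma S.2. In Steps 1–4 we assume that all $\lambda_v\le h^2$, and we work on the events of Lemmas S.2–S.5. Setting aside the test links changes each $\lambda_v$ by a factor $1-o(1)$ and can only shrink the 2-cores.

**Step 1: the tests are correct.** Consider an ideal run that accepts exactly the pure candidates of permitted size. This run is determined by $G$ and $H$, and it processes at most $\exp(N/\omega^5)$ sets. By Lemmas S.3 and S.6, with high probability the real run agrees with it, and two accepted sets are equivalent exactly when they have the same type.

So the output contains at most one set of each type. Since $T_{\eta/2}(H_v)\subseteq K_v$, Lemma S.3 gives assertion 1. By Lemma S.2(a), assertion 2 holds for $v$ as soon as some processed set $U$ satisfies
$$T_v\subseteq U\quad\text{and}\quad U\setminus S_v\text{ is light}.\tag{6}$$
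Indeed, $T(H[U])$ is then a pure set of type $v$ that contains $T_v$.

**Step 2: one round.** Consider a round whose marking satisfies the hypothesis of Lemma S.5. Suppose that, for a constant $c>0$,
$$\Lambda^\ell\le m^{-4c}N/\vartheta .\tag{7}$$
Let $\lambda_v\ge1+\varepsilon/2$, and suppose that all pairs in $T_v$ are close. We claim that the round processes a set satisfying (6), provided $t\ge1/c$.

Fix $u\ne v$. By Lemma S.5(b), at most $m^{-3c}N^2$ pairs in $S_u\times S_v$ are close. So the points of $T_v$ that are close to more than $N/\omega$ points of $S_u$ form a fraction at most $m^{-2c}$ of $T_v$. Choose $t$ points of $T_v$ independently and uniformly. The probability that, for some $u$, all $t$ have this property is at most $2m\cdot m^{-2ct}<1$.

Hence some tuple gives a set $U\supseteq T_v$ with at most $N/\omega$ points in every other star. Lemma S.5(a) and (7) give $|U|\le N/(\omega\vartheta)$. This proves the claim.

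**Step 3: the schedule.** We show by downward induction that round $j$ achieves (6) for every $v$ with $x_j\le\lambda_v\le x_{j+1}$. Apply Lemma S.5 with $\lambda^+=x_{j+3}$.

Each large $u$ was treated in an earlier round, so an accepted set contains $T_u$. Its size is at least $(1-\varepsilon')(1+\delta)s_j\ge s_j$. Thus all links inside $T_u$ are marked.

By Lemmas S.2(a) and S.3, a pure set of type $v$ has size at most
$$(1+2\varepsilon')x_{j+1}\kappa(x_{j+1})N<s_j .$$
So every marked link of $H_v$ lies in a pure set of another type. Lemmas S.2(c) and S.4 now show that all pairs in $T_v$ are close.

Finally, (5) gives $\Lambda^{\ell_j}\le N^{2-c'+o(1)}$, and Definition 1.1 gives $\vartheta=O(1/N)$. So (7) holds with a constant $c$ independent of $j$, and Step 2 applies.

**Step 4: the slower algorithm.** Let $\lambda_v\ge1+\varepsilon/2$. Draw $\lfloor N/\omega^6\rfloor$ points uniformly from $S_v$ to form $Y$. By Lemma S.2(b), a given point of $T_v$ is farther than $h^{2/3}$ from $Y$ with probability at most $\exp(-\omega/(2h^2))$. So some $Y\subseteq S_v$ gives a set $U\supseteq T_v$.

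Apply Lemma S.5 with $\lambda^+=h^2$, no marks, and $\ell=\lfloor h^{2/3}\rfloor$, so that $\Lambda^\ell=m^{o(1)}$. It gives $|U|\le m^{o(1)}N$, and $|U\cap S_u|\le m^{o(1)}N\vartheta$ for $u\ne v$. Hence (6) holds.

**Step 5: stars with $\lambda_v>h^2$.** Deleting all links inside a known star produces a noisy line graph of the root in which that vertex is split into leaves, with $q_{ef}=0$ on the affected pairs. The other stars are unchanged. It therefore suffices to recover exactly all stars with $\lambda_v>h^2$. We add these stars to the output, and with high probability each equals its 2-core.

Let $x$ run downward through the numbers $2^ih^2\le pm$, $i\ge0$. Suppose the stars with $\lambda_v>2x$ have been found and their links deleted. Select each remaining link with probability $h/x$. The selected graph has link probability $1/N'$ with $N'=xN/h$. It satisfies the assumptions of the lemmas, and in it all the parameters $\lambda_v$ are at most $2h$.

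On the selected graph, set aside test links, run one round with no marks and radius $\lceil(1+\delta)\log N'/\log h\rceil$, and form the output. With $\lambda^+=2h$ we have $\Lambda^\ell=(N')^{1+\delta+o(1)}$. Since $\delta\le c_0/4$, condition (7) holds. By Steps 1 and 2, all output sets are pure, and for each $v$ with $x<\lambda_v\le2x$ the output set of type $v$ contains at least $0.9d_v$ points of $S_v$.

For each output set $W$, collect the points with at least $x/4$ unselected links to $W$. These links are independent given the selected graph. Let $v$ be the type of $W$. A point outside $S_v$ has mean count at most $2p+\mu+p|W\setminus S_v|=o(x)$. If $\lambda_v>x$, a point of $S_v$ has mean count at least $x/2$.

Since $x\ge h^2$, Chernoff bounds show that with high probability each collected set lies in its star, and equals it when $\lambda_v>x$. Keeping the collected sets of size greater than $xN$ gives exactly the stars with $x<\lambda_v\le2x$.

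There are $O(h)$ stages and rounds in all, so the total failure probability is $O(1/m)$. Each round takes time $m^{t+O(1)}$. $\square$

## Proof of Theorem 3.1

We may assume that the estimator is deterministic. Put $\beta=(\kappa'-\kappa(\lambda))/4$. By enlarging $C$ we may also assume $\varepsilon\le\beta$.

A *flag* is a pair $(e,v)$ with $e\in S_v$. Call it *loose* if $e$ lies in a connected set $Z$ of at most $k$ points of $H_v$ with at most one link of $H_v$ leaving $Z$. The local limit of $H_v$ is a Poisson Galton–Watson tree of mean $\lambda$. Its root has at most one infinite branch with probability $1-\kappa(\lambda)$. So for a large constant $k$, with probability $1-o(1)$, the fraction of flags that are not loose is at most $\kappa(\lambda)+\beta$.

For each loose flag fix such a set $Z$. If a link leaves $Z$, it leads to a point $\{v,u\}$, and this defines $u$. Otherwise put $u=v+1$ modulo $n$. Call the flag *movable* if

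- for each $\{v,z\}\in Z$, the vertex $z$ is neither $u$ nor a neighbor of $u$, and
- no false link joins $Z$ to $S_u$.

Since $d=o(n)$ and $qd=o(1)$, the expected number of loose flags that are not movable is $o(m)$. Call $(G,H)$ *typical* if all degrees are at most $2d$ and the fraction of flags that are not movable is at most $\kappa(\lambda)+2\beta$. This has probability $1-o(1)$.

Suppose $(G,H)$ is typical and the estimator succeeds. Then at least $2\beta m$ movable flags $(e,v)$ have $e\in\hat S_v$. For each of them, form $G'$ by replacing every edge $\{v,z\}\in Z$ by $\{u,z\}$. The graph $G'$ is simple. True links remain true and false links remain false, and at most $2kd$ unlinked pairs become adjacent. Hence
$$\mathbb P(G',H)\ge(1-p)^{2kd}\,\mathbb P(G,H)\ge\mathrm e^{-3\lambda k}\,\mathbb P(G,H).$$

The output on $(G',H)$ is unchanged. Each output set still has more than two thirds of its points in its own star, so $(G',H)$ determines the indexing. The pair $(e,v)$ is now an *error*, meaning that $e\in\hat S_v$ but $e$ is not in the star of $v$. The configuration $(G',H)$ has at most $n(\varepsilon d+k)$ errors.

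Given $(G',H,e,v)$, there are at most $4k$ possibilities for $G$. Indeed, $u$ is one of the two ends of $e$ in $G'$. The set $Z$ is either the component of $e$ in the new graph $H_u$, or the side containing $e$ of one of its bridges. If that component has at most $2k$ points, there are at most $2k$ choices. Otherwise the sides with at most $k$ points are nested, so there are at most $k$ choices.

Summing over configurations gives
$$2\beta m\;\mathbb P[\text{typical and successful}]\le4k\,\mathrm e^{3\lambda k}\,n(\varepsilon d+k).$$
Since $nd=2m$, the theorem follows. $\square$

## Proof of Theorem 3.2

We start from an orthogonal expansion conditional on the latent variables, as in [19]. We then expand along paths by repeated interpolation, in the spirit of [6]. The two lower bounds in Step 4 correspond to the two terms that govern the normalization in [7].

**Step 1: the variance.** Let $b_e\in\{0,1\}^n$ indicate the endpoints of $e$, so that
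$$P_{ef}=q+(p-q)\langle b_e,b_f\rangle .\tag{8}$$
Take $\Psi$ multilinear, so that $\mathbb E[\Psi\mid G]=\Psi(P)$. For a set $\alpha$ of links, let $P^\alpha$ be the product of $P_{ef}$ over $\alpha$, and let $\partial_\alpha$ be the corresponding mixed derivative. Define
$$w_\alpha=\mathbb E[P^\alpha],\qquad z_\alpha=\mathbb E[P^\alpha\,\partial_\alpha\Psi(P)]/w_\alpha .$$
Expanding $\Psi$ around $P$, and then applying Cauchy–Schwarz, gives
$$\mathbb E[\Psi^2]=\sum_\alpha\mathbb E\big[P^\alpha(1-P)^\alpha(\partial_\alpha\Psi(P))^2\big]\ge\sum_\alpha(1-p)^{|\alpha|}w_\alpha z_\alpha^2 .\tag{9}$$

**Step 2: three recursive inequalities.** Put $M=\binom n2$ and assume $\delta\le1/3$. Let $V\supseteq\{1,2\}$ be a set of $O(D)$ points, and let $\alpha$ be a set of links on $V$.

Give each $e\in V$ an arbitrary position $b_e$ in the simplex $\{b\in\mathbb R_+^n:\sum_ub(u)=2\}$. Let $\mathcal C$ be any set of $|V|$ pairs of vertices. Place the other points uniformly at distinct pairs outside $\mathcal C$, define $P$ by (8), and set
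$$g_{V,\alpha}(b,\mathcal C)=\mathbb E[\partial_\alpha\Psi(P)] .$$
We use three suprema, each taken over all $b$ and $\mathcal C$:

- $A(V,\alpha)$ is the supremum of $|g_{V,\alpha}|$;
- $O_e(V,\alpha)$ is the supremum of its derivative in $b_e$ along a difference $\mathbf 1_u-\mathbf 1_v$ of two coordinate vectors;
- $O_*(V,\alpha)$ is the supremum of its change when one element of $\mathcal C$ is replaced.

Expectations conditional on the true positions of $V$ are values of $g_{V,\alpha}$. Since $\mathbb EX\le4/n$, it follows that
$$\frac{\mathbb E[\Psi X]^2}{\mathbb E[X^2]}\le\frac4n\,A(\{1,2\},\varnothing)^2 .\tag{10}$$
It also follows that $z_\alpha$ is a weighted average of values of $g_{V,\alpha}$. Hence
$$A(V,\alpha)\le|z_\alpha|+2\sum_{e\in V}O_e(V,\alpha)+|V|\,O_*(V,\alpha).\tag{11}$$

Next replace $c\in\mathcal C$ by $c'\notin\mathcal C$. Couple the two placements by moving the point at $c'$, if there is one, to $c$. A given $f\notin V$ is at $c'$ with probability $1/(M-|V|)$, and the other points are then uniform outside $\mathcal C\cup\{c'\}$. Hence
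$$O_*(V,\alpha)\le\frac2{M-|V|}\sum_{f\notin V}O_f(V+f,\alpha).\tag{12}$$

Finally, the derivative in $b_e$ along $\mathbf 1_u-\mathbf 1_v$ equals
$$(p-q)\sum_f\mathbb E\big[(b_f(u)-b_f(v))\,\partial_{\alpha+ef}\Psi(P)\big].$$
Here and below, terms with $f=e$ or $ef\in\alpha$ are omitted. For $f\notin V$, condition on the position of $f$, and match the position $\{u,z\}$ with $\{v,z\}$. There are at most $n-2$ matched pairs, and at most $|V|$ positions whose partner lies in $\mathcal C$. Therefore
$$O_e(V,\alpha)\le2p\sum_{f\in V}A(V,\alpha+ef)+\frac p{M-|V|}\sum_{f\notin V}\big[(n-2)(O_f+O_*)+|V|A\big](V+f,\alpha+ef).\tag{13}$$
Note that $(n-2)/(M-|V|)\le2/n$.

**Step 3: unrolling.** Apply (11)–(13) repeatedly, starting from $A(\{1,2\},\varnothing)$. The process ends, because $\partial_\alpha\Psi=0$ for $|\alpha|>D$. We obtain
$$A(\{1,2\},\varnothing)\le\sum_\gamma W(\gamma)\,|z_{\alpha(\gamma)}|,$$
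where $\gamma$ records the terms chosen and $W(\gamma)$ is the product of their coefficients.

A history $\gamma$ builds $\alpha$ as a sequence of *strands*. A strand starts at an old point, by (11), or at a new point, by (12). It passes through new points, by the terms $O_f$ in (13). It then finishes at an old or a new point.

Suppose $\gamma$ has $s$ links, $j$ strands and $r$ new points, and that $y$ of its $2j$ strand ends are new when reached. Then $s-r=j-y$. Write $\Pi$ for any factor bounded by $(Cs)^{Cj}$, where $C$ depends only on $\lambda$ and $\mu$; for the empty history put $\Pi=1$.

Up to such a factor, each link contributes at most $p$ to $W(\gamma)$, and each new point contributes at most $2/n$. A new start contributes an additional $O(s/n)$. A new finish either does so too, or is followed at once by a new start. Thus
$$W(\gamma)\le\Pi\,p^s(2/n)^rn^{-y/2}.\tag{14}$$

There are at most $\Pi m^r$ histories with given $s,j,r$. Moreover, a given $\alpha$ arises from at most $\Pi$ histories with $j$ strands. To see this, specify the first link and the length of each strand, and the next link at each interior point. The degrees of the interior points exceed two by at most $2j$ in total, so the last choices number at most $4^j$. The strands determine the history up to $2^j$ choices.

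Cauchy–Schwarz and (9) now give
$$A(\{1,2\},\varnothing)^2\le2\,\mathbb E[\Psi^2]\sum_\gamma\frac{\Pi\,W(\gamma)^2}{(1-p)^sw_{\alpha(\gamma)}}.\tag{15}$$

**Step 4: two lower bounds on $w_\alpha$.** Let $s\ge1$, and put $\Lambda=2\lambda+\mu$. We claim that
$$w_\alpha\ge p^s(2/n)^r/n\qquad\text{and}\qquad w_\alpha\ge\Big(\frac{\lambda}{2\Lambda}\Big)^{9j}\Big(\frac{(1-o(1))\Lambda}m\Big)^s .\tag{16}$$
The graph $\alpha$ has $k\le r+2$ points, and $k^2=o(n)$. They all lie in one star with probability at least $\frac n2(2/n)^k$. This gives the first bound.

For the second, the strand ends cut $\alpha$ into at most $3j$ paths, possibly closed, with disjoint interiors. Let $\alpha_0$ be the union of the paths with at most two links. Expose first the positions of the strand ends and of the points of $\alpha_0$. A component of $\alpha_0$ with $i$ points lies in one star with conditional probability at least $n^{1-i}$, and it has at least $i-1$ links. So $\alpha_0$ contributes at least $p/n$ per link.

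Now expose the interior of each longer path in order. For each interior point but the last two, the link leading to it has conditional mean weight at least
$$q+(p-q)\frac{2n-4-k}M=(1-o(1))\frac\Lambda m .$$
The last two interior points can be placed at $\{u,z\}$ and $\{z,v\}$, where $u\ne v$ are endpoints of the points before and after them. There are at least $n/2$ unused vertices $z$. So the last three links contribute at least $p^3n/(2M^2)\ge(p/n)^3$.

At most $9j$ links are charged $p/n=(\lambda/2\Lambda)(\Lambda/m)$. This proves (16).

**Step 5: summation.** Since $\lambda<\lambda_*$, we have $\lambda^2<\Lambda$. Choose $a\in(0,1)$ with $\sigma:=\lambda(\lambda/\Lambda)^a<1$, and put
$$\Gamma=d(2/n)^a=n^{1-a-o(1)}.$$
Bound $w_\alpha$ below by the geometric mean of the two bounds in (16), with weights $1-a$ and $a$. We have
$$m(2/n)^{1+a}=\Gamma,\qquad p^{1+a}(m/\Lambda)^a=\sigma/\Gamma .$$
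By (14), the histories with given $s,j,r$ therefore contribute to the sum in (15) at most
$$\Pi\,n^{1-a}(\sigma+o(1))^s\,\Gamma^{r-s}n^{-y}\le\Pi\,n^{1-a}(\sigma+o(1))^s\,\Gamma^{-j},$$
because $r-s=y-j$ and $\Gamma\le n$.

For given $s$ and $j$ there are at most $2j+1$ values of $r$. If $\delta$ is small enough, then $(CD)^C\le\Gamma/2$. Summing over $j\ge1$ and $s\ge1$ gives $O(n^{1-a}/\Gamma)=O(n/d)$. The empty history contributes $1$. By (10) and (15), $\mathrm{Corr}_D^2=O(1/d)$. $\square$

## Proofs of the corollaries

*Proof of Corollary 1.* The sets $K_v$ are independent, and each is uniformly distributed given its size. Result 1 and monotonicity give
$$\mathbb E\big||K_v|-\kappa(\lambda_v)d_v\big|=o(d_v)$$
uniformly in $v$. So we can couple the $K_v$ with independent sets $K_v^\circ$, where $K_v^\circ$ keeps each point of $S_v$ independently with probability $\kappa(\lambda_v)$, in such a way that $\sum_v\mathbb E|K_v\triangle K_v^\circ|=o(m)$.

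By Theorem 2.1, $\sum_v|\hat S_v\triangle K_v^\circ|\le3\varepsilon m$ with probability $1-o(1)$. Let $G^\circ$ consist of the edges $\{u,v\}$ that lie in $K_u^\circ\cap K_v^\circ$. The graphs $\hat G$ and $G^\circ$ agree on every point outside these symmetric differences. $\square$

*Proof of Corollary 2.* Assume $\varepsilon\le1/2$, and let $v$ range over the vertices of degree at least two. The definition of $p_c$ gives $p_cd_v\ge\log d_v$. Hence $d_v\ge m^{c_0}/2$ and $p_cd_v\ge c_0h/2$.

Suppose $p\ge(1+\varepsilon)p_c$. Select each link with probability $\varepsilon/4$, and apply Theorem 2.1 to the selected graph with accuracy $\varepsilon/8$. We obtain sets with
$$|\hat S_v\cap S_v|\ge(1-\varepsilon/4)d_v,\qquad|\hat S_v\setminus S_v|=o(d_v).$$
Assign a point to $v$ if it has at least $\theta p|\hat S_v|$ unselected links to $\hat S_v$, where $\theta>0$ is a small constant.

By the Chernoff bound, a point of $S_v$ is missed with probability at most $\exp(-(1+\varepsilon/4)p_cd_v)$. By the definition of $p_c$, these probabilities sum to at most $m^{-\varepsilon c_0/8}$. A point outside $S_v$ has mean count $o(\lambda_v)$, so the probability that it is assigned to $v$ is smaller than every power of $1/m$. All stars of size at least two are thus recovered exactly, and all remaining endpoints are leaves.

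Suppose $p\le(1-\varepsilon)p_c$. Let $Z$ count the pairs $(e,v)$ such that $e$ is isolated in $H_v$. Then
$$\mathbb EZ=\sum_vd_v(1-p)^{d_v-1}\ge m^{\varepsilon c_0/4},\qquad\operatorname{Var}Z\le\mathbb EZ+2p(\mathbb EZ)^2 .$$
So $Z/\mathbb EZ\to1$ in mean square.

Choose $(e,v)$ with probability proportional to $(1-p)^{d_v-1}$. Replace the end $v$ of $e$ by a new leaf, and put $q_{ef}=0$ on the pairs that cease to be adjacent. The resulting mixture has likelihood ratio $Z/\mathbb EZ$ with respect to the law of $H$. The total variation distance therefore tends to zero. $\square$
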